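\documentclass{elsarticle}

\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\Var{{\mathbf{Var}}\,}
\def\DD{{\mathcal D}}
\def\pf{\noindent{\bf Proof:} }
\def\qedf{\hfill $\Box$\medskip}

\title{Variance Bounds for Optimal Random Bichromatic Matchings and Tours in Cubes of Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Place $n$ red and $n$ blue points independently and uniformly in $[0,1]^d$, with $d\ge 3$ fixed, and weight edges by Euclidean length. Azuma's inequality bounds the variances of the minimum bichromatic matching and of the shortest bichromatic tour by $O(n)$. We show that both variances are smaller by a power of $n$. For the matching the variance is $O(n^{2/3})$ when $d=3$ and $O(n^{1-2/d}\log n)$ when $d\ge4$; the exponent $1-2/d$ cannot be lowered. For the tour it is $O(n^{1-\gamma}\sqrt{\log n})$, where $\gamma=(d-2)/(2d^2-d)$.
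\end{abstract}

\maketitle

\section{Introduction}

The cost of pairing the points of one sample with those of another is a standard measure of how different the samples are. It is known as the earth mover's distance in image retrieval and as the Wasserstein distance in statistics. A close relative is the shortest tour that alternates between the two samples, which is the best route for a vehicle carrying one item at a time from sources to sinks. The expected costs of these problems have been studied for forty years. This paper concerns the next question: {\em how far from its mean does the optimal cost for two random point sets typically lie?}

Let $M_n$ and $T_n$ be the optimal matching and tour lengths for $n$ red and $n$ blue independent uniform points in $[0,1]^d$. Ajtai, Koml\'os and Tusn\'ady~\cite{AKT} proved that $M_n$ has order $\sqrt{n\log n}$ in the plane. For $d\ge3$, both $M_n$ and $T_n$ are asymptotic to constant multiples of $n^{1-1/d}$; see Dobri\'c and Yukich~\cite{DY}, Barthe and Bordenave~\cite{BB}, and the extensions by Goldman and Trevisan~\cite{GT}.

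Our starting point is the work of Csaba, Plick and Shokoufandeh~\cite{CPS}. Following \cite{ACS}, they determined the order of the expected costs on balanced hierarchically separated trees (HSTs). For $d\ge 3$, the HST that approximates the cube gives the correct order $n^{1-1/d}$. They also proved strong concentration for the monochromatic problems. For bichromatic matching they obtained only the bound of Azuma's inequality, which in our setting gives
\begin{equation}\label{azuma}
\Var M_n=O(n),\qquad \Var T_n=O(n).
\end{equation}
They observed that a tree with two leaves already has fluctuations of this size, and they singled out concentration in the bichromatic case as a difficulty.

In the cube, \eqref{azuma} appears to have remained the best available bound. D'Achille, Mattesini and Trevisan~\cite{DMT} and Goldman, Koch and Trevisan~\cite{GKT} proved concentration for powers of the edge lengths by way of the Poincar\'e inequality. For the lengths themselves, the gradient of $M_n$ has squared norm $2n$, so that inequality returns \eqref{azuma}. Finer results are known for squared lengths, where one has stability of the dual potentials~\cite{dBL} and a linearized equation~\cite{CLPS}; Feng and Mordant~\cite{FM} treat the fluctuations of that cost on the torus in dimensions two to four. For unsquared lengths the limiting dual problem is completely degenerate, since every 1-Lipschitz function solves it. In the monochromatic case, Feng~\cite{Feng} recently obtained sharp variance bounds for the minimum matching.

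We show that the HST, although it predicts the means correctly, is a poor guide to the fluctuations. For uniform points in $[0,1]^d$ with $d\ge3$, Theorems~\ref{thm:matching} and~\ref{thm:tour} state that
\[
\Var M_n=\begin{cases}O(n^{2/3}),& d=3,\\ O(n^{1-2/d}\log n),& d\ge4,\end{cases}
\qquad
\Var T_n=O\big(n^{1-\gamma}\sqrt{\log n}\big),
\]
where $\gamma=\frac{d-2}{d(2d-1)}$. We also show that $\Var M_n\ge cn^{1-2/d}$ for infinitely many $n$, so the exponent for matchings is optimal in every dimension $d\ge4$. We do not prove optimality for matchings with $d=3$, or for tours.

The tree remains our main tool, but we use it to reveal the points rather than to measure distances. We reveal, level by level, how many points of each color lie in each box. The variance is then governed by certain {\em prices}, the rates at which the expected cost changes when points are transferred between sibling boxes. In a tree, a transferred point has to travel the whole distance between the boxes. In the cube, the same transfer can be made by moving all the points a little, and the cost of this is a linear term plus a small quadratic one. So if many prices were large, some distribution of the points among the boxes would be much cheaper than a typical one. We rule this out by the symmetry between the colors, combined with convexity for matchings and with a reflection argument for tours.

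Several ingredients are borrowed. Stretching and compressing the two halves of a box comes from \cite{AKT}. Functionals in which paths may end on the boundary are standard~\cite{Yukich,BB}, and portals on a randomly shifted grid are due to Arora~\cite{Arora}. Bounding a variance by averaged gradients at all scales, and those in turn by an excess of energy, is an idea from quantitative homogenization~\cite{AKM,GGM}.

Section~\ref{defs} defines the problems and the tree of boxes. Section~\ref{transfers} bounds the cost of transfers. Sections~\ref{matching} and~\ref{tours} prove the lower bounds on cost for matchings and for tours. Section~\ref{concentration} derives the variance bounds, and Section~\ref{conclusion} lists what remains open.

\section{Definitions of problems}\label{defs}

Fix $d\ge3$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. In the proofs we assume that $n$ is large in terms of $d$. Consider $n$ red points $x_1,\dots,x_n$ and $n$ blue points $y_1,\dots,y_n$ in $[0,1]^d$.

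{\bf Bichromatic matching:} The cost is $M=\min_\sigma\sum_i|x_i-y_{\sigma(i)}|$, where $\sigma$ runs over all permutations.

{\bf Bichromatic tour:} The cost $T$ is the least Euclidean length of a cycle through all $2n$ points in which the colors alternate.

We write $M_n$ and $T_n$ for these costs when the points are independent and uniform, and $L$ for either one. Moving one point a distance $t$ changes $L$ by at most $2t$. Put $r=n^{-1/d}$, the typical distance between neighboring points. We use the known bounds
\begin{equation}\label{mean}
cnr\le \E M_n\le \E T_n\le Cnr .
\end{equation}
The lower bound comes from nearest-neighbor distances; for the upper bound see \cite{CPS,BB}.

We also need two standard facts about a function $F$ of $s$ independent variables~\cite{BLM}. First, $\Var F\le\sum_i\E\,\mathbf{Var}_i F$, where $\mathbf{Var}_i$ is the variance in the $i$th variable alone (the Efron--Stein inequality). Second, if each variable can change $F$ by at most $t$, then $\log\E e^{\lambda(F-\E F)}\le\lambda^2st^2/8$ for all real $\lambda$ (the Azuma--McDiarmid inequality).

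{\bf The tree of boxes.} Let $\DD_0=\{[0,1]^d\}$. We obtain $\DD_k$ by cutting every box of $\DD_{k-1}$ into equal {\em left} and {\em right} children, using the coordinate directions in cyclic order. Set
\[
h_k=2^{-k/d},\qquad N_k=n2^{-k},\qquad q_k=h_k^2/r .
\]
The sides of a box of $\DD_k$ lie between $h_k/2$ and $2h_k$, and the box contains $N_k$ points of each color on average. Let $K$ be the largest $k$ with $N_k\ge\log^2n$. We consider only levels $k\le K$, and for these $r\le h_k\le q_k$.

{\bf Profiles.} A {\em profile} at level $k$ is a family $\nu=(a_Q,b_Q)_{Q\in\DD_k}$ of nonnegative integers with $\sum a_Q=\sum b_Q=n$. A {\em sample with profile $\nu$} has $a_Q$ red and $b_Q$ blue uniform points in each box $Q$, all independent. We denote its expected cost by $G_k(\nu)$. If $\nu_k$ is the random profile of the original points, then $G_k(\nu_k)=\E[L\mid\nu_k]$, and this is a martingale in $k$.

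The {\em balanced profile} $\beta_k$ is obtained by starting with $n$ points of each color at the root and always giving the left child half of its parent's points, rounded down. In it $a_Q=b_Q\in\{\lfloor N_k\rfloor,\lceil N_k\rceil\}$. Writing $\|\cdot\|$ for the $\ell_1$ norm, we have
\begin{equation}\label{deviation}
\E\|\nu_k-\beta_k\|\le C2^k\sqrt{N_k}.
\end{equation}
A profile is {\em regular} if all its entries lie in $[N_k/2,2N_k]$. The balanced profile is regular, and by Chernoff's bound
\begin{equation}\label{irregular}
\Pr(\nu_k\text{ is not regular})\le 4\cdot2^ke^{-N_k/8}\le n^{-5}.
\end{equation}

\section{Transfers between sibling boxes}\label{transfers}

We begin with the property of Euclidean distance that a tree metric lacks.

\begin{lemma}\label{displace}
Consider $n$ red and $n$ blue points, all distinct. For a point $p$, let $w_p$ be the reciprocal of its distance to the nearest point of the other color. There are vectors $g_p$ with $|g_p|\le2$ such that displacing each point $p$ by an arbitrary vector $v_p$ increases $L$ by at most
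\[
\sum_p\langle g_p,v_p\rangle+2\sum_pw_p|v_p|^2 .
\]
\end{lemma}

\pf Fix an optimal solution, and keep its edges after the displacement. The inequality $\sqrt{1+t}\le1+t/2$ gives
\[
|z+v|\le|z|+\frac{\langle z,v\rangle}{|z|}+\frac{|v|^2}{2|z|}.
\]
Apply this to each edge $pp'$, with $z=p-p'$ and $v=v_p-v_{p'}$, and use $|v|^2\le2|v_p|^2+2|v_{p'}|^2$. Every point has degree at most two, so we may take $g_p$ to be the sum of $(p-p')/|p-p'|$ over the neighbors $p'$ of $p$.
\qedf

For $k\ge1$, let $I_k=\DD_{k-1}\times\{\text{red},\text{blue}\}$, so that $|I_k|=2^k$. Let $\nu$ be a profile at level $k$, and let $u\in\mathbb Z^{I_k}$. We define $\nu+u$ as follows: for each $i=(P,\text{color})$, transfer $u_i$ points of that color from the left child of $P$ to the right child. A negative $u_i$ means a transfer in the opposite direction.

\begin{lemma}[the transfer lemma]\label{transfer}
Let $\nu$ be a regular profile at level $k\ge 1$. There are prices $A_i=A_i(\nu)$, $i\in I_k$, with $|A_i|\le8h_k$, such that whenever $\nu+u$ is a profile,
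\[
G_k(\nu+u)\le G_k(\nu)+\sum_iA_iu_i+C\sum_i\left(\frac{q_ku_i^2}{N_k}+h_k\sqrt{|u_i|}\right).
\]
\end{lemma}

\pf We drop the subscript $k$. Take a sample with profile $\nu$, and fix $i=(P,\text{color})$. Let $e$ be the unit normal of the wall between the children of $P$, pointing to the right. Let $H\le2h$ be the width of a child in this direction. For a point $p\in P$ of the given color, define $s_p\in[0,1]$ so that its distance from the wall is $H(1-s_p)$, and let $a_p$ be the number of points of its color in its child. Summing over these points, put
\[
A_i=\E\sum_p\frac{Hs_p}{a_p}\langle g_p,e\rangle .
\]
Then $|A_i|\le4H\le8h$.

We may assume that $|u_i|\le N/8$ for all $i$. Indeed, any larger transfers can be made afterwards by relocating $|u_i|$ points. Both the cost of this and the term $|A_iu_i|$ are at most $Ch|u_i|\le Cqu_i^2/N$.

We now displace the points belonging to the index $i$. If $u_i=0$ we leave them in place. Suppose that $t=u_i>0$; the negative case is the mirror image. Let $a$ and $a'$ be the numbers of these points in the left and right children. Only the coordinate along $e$ will change.

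\begin{enumerate}
\item Let $\theta$ be the $t$th largest $s$-value in the left child. For the $a-t$ points there with $s_p<\theta$, replace $s_p$ by $s_p/\theta$.
\item Draw $a'+t$ new independent uniform numbers in $[0,1]$, and let $\theta'$ be the $t$th largest. For the $a'$ points in the right child, replace $s_p$ by $\theta's_p$.
\item Move the remaining $t$ points of the left child into the right child, giving them the $t$ largest new numbers as their $s$-values.
\end{enumerate}

Given the $t$ largest members of a uniform sample, the others are independent and uniform below the least of these. Also, the transverse coordinates are independent of all the $s$-values. Hence the two children now contain independent uniform samples of sizes $a-t$ and $a'+t$. Doing this independently for every $i$ produces a sample with profile $\nu+u$.

Put $\rho=1/\theta-1$ and $\rho'=1-\theta'$. The displacement $v_p$ equals $Hs_p\rho\,e$ in Step 1 and $Hs_p\rho'e$ in Step 2. In all three steps, $|v_p|\le H(\rho+\rho')$. The variables $\theta$ and $\theta'$ have the laws $\mathrm{Beta}(a-t+1,t)$ and $\mathrm{Beta}(a'+1,t)$, so
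\begin{align*}
\E\rho&=\frac t{a-t},& \Var\rho&=\frac{at}{(a-t)^2(a-t-1)},\\
\E\rho'&=\frac t{a'+t+1},& \Var\rho'&\le\frac t{a'^2}.
\end{align*}
Since $a,a'\in[N/2,2N]$ and $1\le t\le N/8$, it follows that
\[
\E\Big|\rho-\frac ta\Big|+\E\Big|\rho'-\frac t{a'}\Big|\le C\Big(\frac{\sqrt t}N+\frac{t^2}{N^2}\Big),
\qquad \E(\rho+\rho')^2\le C\frac{t^2}{N^2}.
\]
Steps 1 and 2 involve at most $4N$ points, and Step 3 involves $t$ points. Therefore
\[
\E\sum_p\Big|v_p-\frac{u_iHs_p}{a_p}\,e\Big|\le Ch\Big(\sqrt t+\frac{t^2}N\Big),
\qquad \E\sum_p|v_p|^2\le C\frac{h^2t^2}N .
\]
By the first estimate, the index $i$ contributes at most $A_iu_i+Ch(\sqrt t+t^2/N)$ to the expected linear term in Lemma~\ref{displace}. Recall that $h\le q$.

For the quadratic term, condition on the points of the color of $p$ and on the new numbers. This determines $v_p$. By regularity, the expected number of points of the other color within distance $x$ of $p$ is at most $Cnx^d$. So the conditional mean of $w_p$ is at most
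\[
\int_0^\infty\min(1,Cny^{-d})\,dy\le C/r .
\]
The index $i$ thus contributes at most $Ch^2t^2/(rN)=Cqt^2/N$ to the expected quadratic term.
\qedf

As a first application, the random imbalances of the first $k$ levels add little to the mean.

\begin{corollary}\label{balanced}
For $k\le K$,
\[
\E L\le G_k(\beta_k)+C2^k\big(q_k+r\sqrt{N_k}\big).
\]
\end{corollary}

\pf A sample with profile $\beta_{j-1}$ has a random profile $\beta_j+u$ at level $j$, where $|\E u_i|\le1/2$ and $\E u_i^2\le CN_j$. Since $h_j^2=q_jr$, we have
\begin{equation}\label{amgm}
h_j\sqrt{|u_i|}\le q_j+r|u_i| .
\end{equation}
Lemma~\ref{transfer} therefore gives
\[
G_{j-1}(\beta_{j-1})=\E G_j(\beta_j+u)\le G_j(\beta_j)+C2^j\big(q_j+r\sqrt{N_j}\big).
\]
Sum this over $1\le j\le k$. We have $G_0(\beta_0)=\E L$, and the error terms grow geometrically in $j$ because $d\ge3$.
\qedf

\section{Bichromatic matching}\label{matching}

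In this section $L=M$. We show that no profile is much cheaper than the balanced one. Identify a configuration with the signed measure $Z=\sum\delta_{x_i}-\sum\delta_{y_i}$. By Kantorovich duality, $M(Z)=\sup\int f\,dZ$, where the supremum is over 1-Lipschitz functions $f$. Thus $M$ extends to a norm on signed measures of total mass zero.

\begin{lemma}\label{convex}
For every profile $\nu$ at level $k\le K$,
\[
G_k(\nu)\ge G_k(\beta_k)-Cr\|\nu-\beta_k\| .
\]
\end{lemma}

\pf Let $Z$ be a sample with profile $\beta_k$, and let $m_Q$ be its number of points of each color in the box $Q$. Within each box, form red-blue pairs according to a minimum matching of that box. By \eqref{mean} and scaling, a uniformly chosen pair in $Q$ has expected length at most $Ch_km_Q^{-1/d}\le Cr$.

We make two copies $Z_+$ and $Z_-$ of $Z$ and modify them in each box $Q$.
\begin{itemize}
\item If $a_Q<m_Q$, choose $m_Q-a_Q$ of the pairs uniformly at random. Delete their red points from $Z_+$ and their blue points from $Z_-$.
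\item If $a_Q>m_Q$, draw $a_Q-m_Q$ new uniform points in $Q$. Add them to $Z_+$ as red points and to $Z_-$ as blue points.
\end{itemize}
Then do the same with $b_Q$ in place of $a_Q$ and with the colors exchanged. In this second round, use independent random choices from the original list of pairs.

Given $Z$, the red and blue sets deleted from $Z_+$ are independent uniform subsets of prescribed sizes. So $Z_+$ is a sample with profile $\nu$. In the same way, $Z_-$ is a sample with profile $(b_Q,a_Q)_Q$. By the symmetry between the colors, both have expected cost $G_k(\nu)$.

The added points cancel in $Z_++Z_-$, and so
\[
2Z=Z_++Z_-+\sum(\delta_x-\delta_y),
\]
where the sum is over the chosen pairs $(x,y)$, counted with multiplicity. The triangle inequality gives
\[
2M(Z)\le M(Z_+)+M(Z_-)+\sum|x-y| .
\]
At most $\|\nu-\beta_k\|$ pairs were chosen, and the lemma follows on taking expectations.
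\qedf

Together with Corollary~\ref{balanced}, this gives the following bound.

\begin{proposition}\label{lower_matching}
For the bichromatic matching and every profile $\nu$ at level $k\le K$,
\[
G_k(\nu)\ge\E M_n-C2^k\big(q_k+r\sqrt{N_k}\big)-Cr\|\nu-\beta_k\| .
\]
\end{proposition}

\section{Bichromatic TSP}\label{tours}

Now let $L=T$. The tour length is not a norm, so the preceding argument is unavailable. Instead we show that an unusually cheap way of visiting the points of a small cube, with any flow across its boundary, could be repeated throughout $[0,1]^d$. This would give a tour of expected length below $\E T_n$.

Let $\gamma=\frac{d-2}{d(2d-1)}$. Choose a power of two $J$ such that $h=1/J$ satisfies $n^{-\gamma}\le h<2n^{-\gamma}$, and put $m=\lfloor nh^d\rfloor$. Then $h\ge r$ and $nh^{2d-1}\ge n^{2/d}$. The latter implies
\begin{equation}\label{parameters}
J^{d-1}\le m,\qquad J^dh\sqrt{mJ^{d-1}}\le \frac{nh}{\sqrt{nh^{2d-1}}}\le nrh .
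\end{equation}

Let $Q$ be an axis-parallel cube of side $h$. Divide each facet of $Q$ into $J^{d-1}$ congruent cubes, and call their centers {\em portals}. Every point of $\partial Q$ is within distance $Ch^2$ of a portal.

A {\em cover} of a set of red and blue points in $Q$ is a partition of the set into alternating paths, together with two {\em legs} for each path. The legs join the first and last points of the path to portals. A path may consist of a single point, and a leg has the color of its point. The cost of a cover is the total length of its paths and legs, plus a toll of $4dh^2$ for every leg. Let $B(Q)$ be the least cost of a cover.

Adding or deleting one point changes $B(Q)$ by at most $Ch$. Indeed, a new point can form its own path, and a deletion calls for at most two new legs.

The {\em pattern} of a cover is the function $\pi$ that assigns to each portal its number of red legs minus its number of blue legs. For $m$ points of each color, the set $\Pi$ of possible patterns does not depend on the positions of the points, and
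\[
\log|\Pi|\le 2dJ^{d-1}\log(4m+1)\le CJ^{d-1}\log n .
\]
Take $m$ red and $m$ blue independent uniform points in $[0,h]^d$. Let $B_\pi$ be the least cost of a cover with pattern $\pi$, and let $B=\min_{\pi\in\Pi}B_\pi$.

\begin{lemma}[the reflection lemma]\label{reflection}
For every $\pi\in\Pi$,
\[
J^d\,\E B_\pi\ge\E T_n-Cnrh .
\]
\end{lemma}

\pf Divide $[0,1]^d$ into cubes $Q_\alpha$ of side $h$, indexed by $\alpha\in\{0,\dots,J-1\}^d$. Put $m$ independent uniform points of each color in each cube, and let $T'$ be the length of their shortest bichromatic tour.

These cubes form the level $j=d\log_2J$ of the tree, and $j\le K$. The profile $\beta_j$ has at most one additional red-blue pair in each cube. Such a pair can be inserted into a tour, next to a point of the same cube, at cost $Ch$. Since $q_j=hN_j^{1/d}$, Corollary~\ref{balanced} and \eqref{parameters} give
\begin{equation}\label{tprime}
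\E T_n\le\E T'+CJ^dh\sqrt m\le \E T'+Cnrh .
\end{equation}

It remains to construct a tour. Let $\phi:[0,1]^d\to[0,h]^d$ be the folding map, which replaces each coordinate by its distance to $2h\mathbb Z$. It maps each $Q_\alpha$ isometrically onto $[0,h]^d$ and takes portals to portals. In $Q_\alpha$, choose the cheapest cover with pattern
\[
\pi_\alpha(z)=(-1)^{\alpha_1+\dots+\alpha_d}\,\pi(\phi(z)).
\]
Reflections and the exchange of colors preserve the law of the points, so this cover has expected cost $\E B_\pi$.

At a portal shared by two cubes, the two patterns have opposite values. Such a portal therefore receives as many red legs as blue ones.

Next consider a facet of $[0,1]^d$. Since $J$ is even, the cubes along it can be grouped into adjacent pairs. Within a pair, a portal $z$ on this facet has a mirror image $z'$ with the opposite pattern value, and $|z-z'|\le2h$. Moving the surplus legs from $z$ to $z'$ balances both portals. Over all $2d$ facets, this adds a length of at most
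\[
2h\cdot2dJ^{d-1}\|\pi\|=J^d\cdot4dh^2\|\pi\| .
\]
Each of the $J^d$ covers has at least $\|\pi\|$ legs, so the tolls pay for this length.

At every portal we now pair the red legs with the blue legs. This joins the paths into closed walks on which the colors alternate. Each walk passes through a portal. Open it at one such passage, and orient it so that it starts at that portal with a blue leg and returns with a red leg.

There is a closed route through all the portals of length at most $CJ^dJ^{d-1}h$, which is at most $Cnrh$ by \eqref{parameters}. Follow this route, and on first reaching a portal traverse all the walks opened there. Each walk begins with a blue point and ends with a red one, so the colors alternate throughout. Skipping the portals gives a bichromatic tour. Hence $\E T'\le J^d\E B_\pi+Cnrh$, and \eqref{tprime} completes the proof.
\qedf

There are few patterns, so choosing one after seeing the points gains little.

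\begin{corollary}\label{free}
$J^d\,\E B\ge\E T_n-Cnrh\sqrt{\log n}$.
\end{corollary}

\pf Moving one of the $2m$ points changes each $B_\pi$ by at most $Ch$. By Jensen's inequality and the Azuma--McDiarmid inequality, for every $\lambda>0$,
\[
\E\max_\pi(\E B_\pi-B_\pi)\le\frac1\lambda\log\sum_\pi\E e^{\lambda(\E B_\pi-B_\pi)}\le\frac{\log|\Pi|}\lambda+C\lambda mh^2 .
\]
Optimizing $\lambda$ gives $\E B\ge\min_\pi\E B_\pi-Ch\sqrt{mJ^{d-1}\log n}$. Now apply Lemma~\ref{reflection} and \eqref{parameters}.
\qedf

\begin{proposition}\label{lower_tour}
For the bichromatic tour and every profile $\nu$ at level $k\le K$,
\[
G_k(\nu)\ge\E T_n-Cnrh\sqrt{\log n}-Ch2^k\sqrt{N_k}-Ch\|\nu-\beta_k\| .
\]
\end{proposition}

\pf We may assume that $G_k(\nu)\le\E T_n$, and hence that $G_k(\nu)\le Cnr$. Take a grid of mesh $h$ with an independent, uniformly random shift. Almost surely $(J-1)^d$ of its cubes lie in $[0,1]^d$. For a configuration $Z$, let $\Sigma(Z)$ be the sum of $B(Q)$ over these cubes.

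Let $Z$ be a sample with profile $\nu$, and take its optimal tour. The maximal runs of consecutive points in a cube $Q$ are alternating paths. We give them legs by following the tour to $\partial Q$ and then going to the nearest portal.

An edge of length $t$ has its ends in different cubes with probability at most $\sqrt d\,t/h$. In that case it produces at most two legs, whose cost exceeds $t$ by at most $Ch^2$. If the whole tour lies in one cube, we open it and add two legs at cost $Ch$. Consequently
\begin{equation}\label{sigma1}
\E\Sigma(Z)\le(1+Ch)G_k(\nu)+Ch\le G_k(\nu)+Cnrh .
\end{equation}

Let $Z'$ consist of $n$ independent uniform points of each color, and let $\nu_k$ be its profile. We couple $Z$ and $Z'$ by using, for each box of $\DD_k$ and each color, initial segments of one sequence of uniform points. They then differ by $\|\nu-\nu_k\|$ additions and deletions. By \eqref{deviation},
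\begin{equation}\label{sigma2}
\E\Sigma(Z')\le\E\Sigma(Z)+Ch\big(\|\nu-\beta_k\|+2^k\sqrt{N_k}\big).
\end{equation}

Finally, in each of the $(J-1)^d$ cubes, the number of points of $Z'$ of either color differs from $m$ by at most $C\sqrt m$ in expectation. Given these numbers, the points are independent and uniform in the cube. Corollary~\ref{free}, together with \eqref{mean} and \eqref{parameters}, yields
\[
\E\Sigma(Z')\ge(1-h)^dJ^d\big(\E B-Ch\sqrt m\big)\ge\E T_n-Cnrh\sqrt{\log n}.
\]
Combining this with \eqref{sigma1} and \eqref{sigma2} proves the proposition.
\qedf

\section{Concentration inequalities}\label{concentration}

The transfer lemma bounds only increases in cost, and it is most accurate when many points are transferred. We therefore need a Poincar\'e inequality that uses only upward steps of about one standard deviation.

\begin{lemma}\label{binomial}
Let $X$ have the distribution $\mathrm{Binomial}(S,1/2)$, and let $w=\lceil\sqrt S\,\rceil$. For $f:\{0,\dots,S\}\to\mathbb R$, define
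\[
f^*(x)=\max\{f(y)-f(x):\ 0\le y\le S,\ |y-x|\le2w\}.
\]
Then $\Var f(X)\le C\,\E f^*(X)^2$.
\end{lemma}

\pf Assume that $S\ge1$. For $S/2\le x\le S$,
\[
\frac{\Pr(X=x+1)}{\Pr(X=x)}=\frac{S-x}{x+1}\le\exp\Big(-\frac{2x-S+1}{S+1}\Big).
\]
Multiplying $w$ consecutive inequalities gives $\Pr(X=x+w)\le e^{-1/2}\Pr(X=x)$. The symmetric statement holds for $x\le S/2$.

For $j\in\mathbb Z$, let $U_j$ be the event that $jw\le X-S/2<(j+1)w$, and let $p_j=\Pr(U_j)$. We ignore the events of probability zero. We have shown that $p_{j+1}\le e^{-1/2}p_j$ for $j\ge0$, and that $p_{j-1}\le e^{-1/2}p_j$ for $j\le-1$. In particular $p_0,p_{-1}\ge c$.

Let $f_j=\E[f(X)\mid U_j]$. On $U_j$, the value $f(X)$ is within $f^*(X)$ of the maximum of $f$ on that block. Hence
\[
\sum_jp_j\Var(f(X)\mid U_j)\le\E f^*(X)^2 .
\]
If $|j-j'|=1$ and $f_{j'}\ge f_j$, then $f_{j'}-f_j\le\E[f^*(X)\mid U_j]$. It follows that
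\begin{equation}\label{blocks}
\sum_j\min(p_j,p_{j-1})(f_j-f_{j-1})^2\le2\,\E f^*(X)^2 .
\end{equation}
For $j\ge1$ we have
\[
\sqrt{p_j}\,|f_j-f_0|\le\sum_{i=1}^je^{-(j-i)/4}\sqrt{p_i}\,|f_i-f_{i-1}| .
\]
Young's convolution inequality and \eqref{blocks} now give $\sum_{j\ge1}p_j(f_j-f_0)^2\le C\E f^*(X)^2$. The same holds for negative $j$, with $f_{-1}$ in place of $f_0$, and \eqref{blocks} also bounds $(f_0-f_{-1})^2$. Adding these estimates bounds $\E(f(X)-f_0)^2$, and hence the variance.
\qedf

\subsection{From cost bounds to variance bounds}

\begin{proposition}\label{general}
Let $L$ be $M_n$ or $T_n$, and let $\eta\ge r$ and $\Delta\ge0$. Suppose that every profile $\nu$ at every level $k\le K$ satisfies
\begin{equation}\label{hypothesis}
G_k(\nu)\ge\E L-\Delta-C_02^k\big(q_k+\eta\sqrt{N_k}\big)-C_0\eta\|\nu-\beta_k\|,
\end{equation}
where $C_0$ depends only on $d$. Then
\[
\Var L\le C\big(n^{2/d}+n\eta^2\log n+\Delta/r\big).
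\]
\end{proposition}

\pf Fix $1\le k\le K$, and write $N=N_k$ and $q=q_k$.

We first bound the prices. Let $W(\nu)\ge0$ be the left side of \eqref{hypothesis} minus the right side. Since $\E G_k(\nu_k)=\E L$, the bound \eqref{deviation} gives
\begin{equation}\label{excess}
\E W(\nu_k)\le\Delta+C2^k\big(q+\eta\sqrt N\big).
\end{equation}
Suppose that $\nu$ is regular and that $\nu+u$ is a profile. We apply Lemma~\ref{transfer}, then \eqref{amgm}, and then the inequality $\eta|u_i|\le qu_i^2/N+\eta^2N/q$. For some constant $C_1\ge8$, this gives
\[
0\le W(\nu+u)\le W(\nu)+\sum_{i\in I_k}\left[A_iu_i+C_1\Big(\frac{qu_i^2}N+q+\frac{\eta^2N}q\Big)\right].
\]
Choose
\[
u_i=-\operatorname{sgn}(A_i)\left\lfloor\frac{N|A_i|}{2C_1q}\right\rfloor .
\]
Since $|A_i|\le8q$, we have $|u_i|\le N/2$, so $\nu+u$ is indeed a profile. Moreover,
\[
A_iu_i+C_1\frac{qu_i^2}N\le-\frac{NA_i^2}{4C_1q}+8q .
\]
Hence $N\sum_iA_i^2\le C(qW(\nu)+2^kq^2+n\eta^2)$. Set the prices of an irregular profile equal to zero. Using \eqref{excess} and $q\eta\sqrt N\le q^2+\eta^2N$, we obtain
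\begin{equation}\label{prices}
N\,\E\sum_iA_i(\nu_k)^2\le C\big(q\Delta+2^kq^2+n\eta^2\big).
\end{equation}

Next we bound $\sigma_k^2=\E\big(G_k(\nu_k)-G_{k-1}(\nu_{k-1})\big)^2$. Given $\nu_{k-1}$, the profile $\nu_k$ is determined by independent $\mathrm{Binomial}(S_i,1/2)$ variables, $i\in I_k$, where $S_i$ is the corresponding entry of $\nu_{k-1}$. By the Efron--Stein inequality and Lemma~\ref{binomial},
\[
\sigma_k^2\le C\sum_i\E(f_i^*)^2 .
\]
Here $f_i^*$ is the largest increase of $G_k(\nu_k)$ that can be caused by transferring at most $2\lceil\sqrt{S_i}\,\rceil$ points at the index $i$.

If $\nu_k$ is regular, then $S_i\le4N$, and Lemma~\ref{transfer} and \eqref{amgm} give
\[
f_i^*\le C\big(|A_i|\sqrt N+q+r\sqrt N\big).
\]
In all cases $f_i^*\le Cn$, so by \eqref{irregular} the irregular profiles contribute at most $Cn^{-2}$ to $\sigma_k^2$. From \eqref{prices} we conclude that
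\[
\sigma_k^2\le C\big(q_k\Delta+2^kq_k^2+n\eta^2\big).
\]

Finally, condition on which box of $\DD_K$ contains each point. The points remain independent, and each can change $L$ by at most $Ch_K$. Therefore
\[
\E\big(L-G_K(\nu_K)\big)^2\le Cnh_K^2\le Cnr^2(\log n)^{4/d}.
\]
This is $O(n^{2/d})$ when $d=3$ and $O(nr^2\log n)$ when $d\ge4$.

The variance of $L$ is this last quantity plus $\sum_{k=1}^K\sigma_k^2$. We have $K\le\log_2n$ and $\sum_kq_k\le C/r$. Also
\[
2^kq_k^2=n^{2/d}\,2^{k(1-4/d)}=nr^2N_k^{4/d-1}.
\]
For $d=3$ these terms sum to $O(n^{2/d})$, and for $d\ge4$ each is at most $nr^2\le n\eta^2$. The proposition follows.
\qedf

\subsection{The main theorems}

\begin{theorem}\label{thm:matching}
Let $d\ge3$ and $n\ge2$. Let $M_n$ be the Euclidean length of the minimum bichromatic matching of $n$ red and $n$ blue independent uniform points in $[0,1]^d$. Then, with $C$ depending only on $d$,
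\[
\Var M_n\le\begin{cases}Cn^{2/3},&d=3,\\ Cn^{1-2/d}\log n,&d\ge4.\end{cases}
\]
\end{theorem}

\pf By Proposition~\ref{lower_matching}, we may apply Proposition~\ref{general} with $\eta=r$ and $\Delta=0$. Bounded values of $n$ are covered by increasing $C$.
\qedf

\begin{theorem}\label{thm:tour}
Let $d\ge3$ and $n\ge2$. Let $T_n$ be the Euclidean length of the shortest bichromatic tour of $n$ red and $n$ blue independent uniform points in $[0,1]^d$. Then, with $C$ depending only on $d$,
\[
\Var T_n\le Cn^{1-\gamma}\sqrt{\log n},\qquad\gamma=\frac{d-2}{d(2d-1)} .
\]
\end{theorem}

\pf By Proposition~\ref{lower_tour}, we may apply Proposition~\ref{general} with $\eta=h$ and $\Delta=Cnrh\sqrt{\log n}$. Since $h<2n^{-\gamma}$, the variance is at most
\[
C\big(n^{2/d}+n^{1-2\gamma}\log n+n^{1-\gamma}\sqrt{\log n}\big),
\]
and the last term dominates.
\qedf

The exponent in Theorem~\ref{thm:matching} cannot be lowered when $d\ge4$.

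\begin{proposition}\label{sharp}
For each $d\ge3$ there is $c>0$ such that $\Var M_n\ge cn^{1-2/d}$ for infinitely many $n$.
\end{proposition}

\pf By \eqref{mean}, there is $c_0>0$ such that $\E M_n-\E M_{n-1}\ge2c_0n^{-1/d}$ for infinitely many $n$. Fix a large such $n$, and put $t=c_0n^{-1/d}$.

Let $X$ and $Y$ be the first red point and the first blue point. The Hoeffding decomposition of $M_n$ gives
\[
\E[M_n\mid X,Y]=\E M_n+\psi_1(X)+\psi_1(Y)+\psi_2(X,Y).
\]
By the orthogonality of its terms and by symmetry,
\[
\Var M_n\ge2n\,\E\psi_1^2+n^2\,\E\psi_2^2 .
\]
Matching $X$ with $Y$ shows that $\E[M_n\mid X,Y]\le\E M_{n-1}+|X-Y|$. So on the event $|X-Y|\le t$ we have $\psi_1(X)+\psi_1(Y)+\psi_2(X,Y)\le-t$.

This event has probability at least $c/n$, and its conditional probability given $X$, or given $Y$, is at most $C/n$. Squaring and integrating over it, we get
\[
\frac{ct^2}n\le\frac Cn\,\E\psi_1^2+3\,\E\psi_2^2\le\frac C{n^2}\Var M_n .
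\]
Thus $\Var M_n\ge cnt^2$, as required.
\qedf

\section{Conclusion}\label{conclusion}

For uniform points in a cube of dimension at least three, the bichromatic matching and tour both fluctuate polynomially less than Azuma's inequality allows. The obstruction found in \cite{CPS} for trees is an imbalance of order $\sqrt n$ between two halves of the space. In the cube, such an imbalance can be absorbed by small displacements of all the points.

Several questions remain. For matchings with $d=3$, we expect $n^{2/3}$ to be the true order of the variance, but our lower bound is only $n^{1/3}$, along a subsequence. For $d\ge5$, the logarithm in Theorem~\ref{thm:matching} is probably unnecessary. We have no reason to think that the exponent for tours is optimal. By Proposition~\ref{general}, an analogue of Lemma~\ref{convex} for tours would give them the same bounds as matchings. It would also be useful to have exponential tail estimates at the scales found here.

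\end{document}
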